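# Spreading Sparse Graphs: Sharp Degree Thresholds for the Absolute Algebraic Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The absolute algebraic connectivity $\hat a(G)$ is the largest second eigenvalue of a Laplace matrix of $G$ with nonnegative edge weights of average one. By semidefinite duality it measures how far the nodes can be spread in Euclidean space if no edge is longer than one. We ask how large $\hat a(G)$ can be when the number of nodes tends to infinity and the average degree is at most a fixed number $d$. There are two natural candidates. Ramanujan graphs achieve $d-2\sqrt{d-1}$, and a star carrying all the weight achieves $d/2$. We determine when each of them is asymptotically optimal. For $d\ge17$ the Alon–Boppana bound $\hat a(G)\le d-2\sqrt{d-1}+o(1)$ holds without any assumption on individual degrees, weighted degrees or girth, and it fails for every integer $3\le d\le16$. The bound $\hat a(G)\le d/2+o(1)$ holds for $d\le6$ and fails for every $d>6$. For the integers $7\le d\le16$ both candidates are beaten by weighted expanders attached to a hub. The exact optimum in this range remains open.

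**Keywords:** spectral graph theory, eigenvalue optimization, semidefinite programming, embedding, Alon–Boppana bound, universal cover

**MSC 2020:** 05C50; 05C35, 05C48, 90C22

## 1 Introduction

Let $G=(N,E)$ be a connected simple graph on $n\ge2$ nodes. Nonnegative edge weights $w$ define a Laplace matrix $L_w$ by $x^TL_wx=\sum_{ij\in E}w_{ij}(x_i-x_j)^2$. Fiedler's *absolute algebraic connectivity* [5] is
$$\hat a(G)=\max\Big\{\lambda_2(L_w): w\ge0,\ \sum_{ij\in E}w_{ij}=|E|\Big\},$$
where $\lambda_2$ is the second smallest eigenvalue. Up to scaling, it is the spectral gap of the fastest mixing symmetric Markov process on $G$ [16]. Göring, Helmberg and Wappler [9] studied the dual problem, in which the nodes are spread as far as possible while adjacent nodes stay within distance one. They showed how the separators of $G$ shape the optimal embeddings. Here we ask how much spread is guaranteed by sparsity alone. Equivalently, we ask for the best network with a given number of links when both the links and their weights may be chosen.

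For regular graphs with equal weights the answer is classical. The Alon–Boppana theorem [13] gives $\lambda_2\le d-2\sqrt{d-1}+o(1)$, and Ramanujan graphs and random regular graphs [6] attain this value asymptotically. Several extensions are known. Hoory [10] treats adjacency eigenvalues of irregular unweighted graphs whose average degree is robust under the deletion of balls. Polyanskii and Sadykov [14] admit weights, provided that all weighted degrees are equal. Srivastava and Trevisan [15] admit general weights and, under a girth condition, bound the ratio of the largest to the second eigenvalue up to lower order terms in $d$.

Some restriction is needed, because irregular graphs can be better than regular ones. The graph $K_{b,n-b}$ has average degree about $d=2b$ and $\lambda_2=d/2$, which exceeds $d-2\sqrt{d-1}$ for $2\le d\le14$. This competition appears in the work on unweighted graphs of given order and size, see [8, 11] and the recent solution of the case $|E|=2n-4$ in [3, 4]. It suggests the answer $\max\{d/2,\ d-2\sqrt{d-1}\}$, with a single transition at $d=8+4\sqrt3\approx14.93$.

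We show that the weighted problem has three regimes instead. The value $d/2$ is optimal exactly for $d\le6$. Among integer degrees, the Ramanujan value is optimal exactly for $d\ge17$. For the integers in between there are networks that beat both. They consist of an expanding core and many nodes of small degree, each joined both to the core and to a single hub. To our knowledge, no sharp upper bound for $\hat a$ was previously known in the Ramanujan regime.

The upper bounds have a local and a global part. Locally, the Green function of the universal cover assigns a positive price to each node. The identities satisfied by these prices are due to Aomoto [1], and the related variational description of the spectral edge appears in [12, 7]. This local information does not control nodes of very large degree. We deal with them by one global coordinate, a height, which depends on the price. A continuity argument then adjusts the barycenter of the heights. The constructions use a theorem of Bordenave and Collins [2] on random lifts.

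Section 2 states the results in terms of the embedding problem. Section 3 introduces prices and heights and derives the inequality behind both upper bounds. These bounds are proved in Sections 4 and 5, and Section 6 contains the constructions. Throughout, $\bar x$ denotes the mean of the entries of $x$, and $H\succeq\lambda I$ means that $H-\lambda I$ is positive semidefinite. Decimal constants in the proofs are exact.

## 2 The Spread of a Graph and Main Results

We call $\omega(G)=|E|/(n\,\hat a(G))$ the *spread* of $G$. Rescaling the weights gives
$$n\,\omega(G)=\min\Big\{\sum_{ij\in E}w_{ij}:\ w\ge0,\ \ x^TL_wx\ge\sum_{i\in N}(x_i-\bar x)^2\ \text{ for all }x\in\mathbb R^N\Big\}.\tag{1}$$
The name comes from the dual description [9, 16],
$$n\,\omega(G)=\max\Big\{\sum_{i\in N}\|v_i\|^2:\ v_i\in\mathbb R^n,\ \sum_{i\in N}v_i=0,\ \ \|v_i-v_j\|\le1\ \text{ for }ij\in E\Big\}.\tag{2}$$
For real $d\ge2$ put
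$$\Lambda(d)=\limsup_{n\to\infty}\ \max\{\hat a(G): G\text{ connected with }n\text{ nodes and at most }dn/2\text{ edges}\}.$$
Adding edges does not increase $\omega$, since new edges may get weight zero. Hence arbitrarily large graphs with at most $dn/2$ edges and spread at most $\omega_0$ prove $\Lambda(d)\ge d/(2\omega_0)$.

**Example 1 (Stars)** *A star with unit weights has $\lambda_2=1$ for $n\ge3$, so its spread is less than one. Thus $\Lambda(d)\ge d/2$ for all $d\ge2$.*

**Example 2 (Regular Expanders)** *Let $d\ge3$ be an integer and $\varepsilon>0$. By Friedman's theorem [6] there are arbitrarily large $d$-regular graphs with $\lambda_2\ge d-2\sqrt{d-1}-\varepsilon$ for unit weights. Thus $\Lambda(d)\ge d-2\sqrt{d-1}$. The corresponding spread is*
$$V(d)=\frac{d}{2\,(d-2\sqrt{d-1})}.$$

Our first result says that, from degree 17 on, every large graph can be spread asymptotically as far as a Ramanujan graph.

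**Theorem 3 (Weighted Alon–Boppana)** *Let $d\ge17$ be real and let $K\ge4$ be an integer. Every connected graph $G$ with $n\ge K(Kd)^{K^2}$ nodes and at most $dn/2$ edges satisfies*
$$\omega(G)\ge V(d)-9/K.$$
*In particular, $\Lambda(d)\le d-2\sqrt{d-1}$.*

The second result says that three times the number of edges of a star buy no asymptotic improvement over the star.

**Theorem 4 (Star)** *Let $K\ge4$ be an integer. Every connected graph $G$ with $n\ge K(6K)^{K^2}$ nodes and at most $3n$ edges satisfies*
$$\omega(G)\ge1-9/K.$$
*In particular, $\Lambda(d)\le d/2$ for $2\le d\le6$.*

The third result shows that the constants 6 and 17 belong to the problem.

**Theorem 5 (Thresholds)** *For every real $d>6$ we have $\Lambda(d)>d/2$. Moreover,*
$$\Lambda(15)>7.57>15-2\sqrt{14}\qquad\text{and}\qquad\Lambda(16)>8.2547>16-2\sqrt{15}.$$

**Corollary 6**

*(i) For real $d\ge2$, $\Lambda(d)=d/2$ if and only if $d\le6$.*

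*(ii) For integers $d\ge3$, $\Lambda(d)=d-2\sqrt{d-1}$ if and only if $d\ge17$.*

*(iii) For $6<d<17$, $d/2<\Lambda(d)\le9d/17$.*

**Proof.** Parts (i) and (ii) follow from the theorems and the two examples, because $d/2>d-2\sqrt{d-1}$ for $3\le d\le14$. For the upper bound in (iii), apply Theorem 3 with degree bound 17 and note $V(17)=17/18$. ■

We do not determine $\Lambda(d)$ for $6<d<17$ or for nonintegral $d>17$.

**Remark 7** *Theorem 3 can be read as a statement on mixing. Fix $d\ge17$ and consider a Markov process on $n$ states with symmetric rates, average jump rate one, and at most $dn/2$ pairs of states joined by a positive rate. Its spectral gap is at most $1-2\sqrt{d-1}/d+o(1)$. The jump rates of the individual states are unrestricted.*

## 3 Hubs, Prices and Heights

This section prepares the proofs of Theorems 3 and 4. For the latter, put $d=6$. So $G$ has $n\ge K(Kd)^{K^2}$ nodes and at most $dn/2$ edges. Both lower bounds are less than one, so we may assume $\omega=\omega(G)\le1$. Fix an optimal $w$ in (1) and let $D_i=\sum_{j:ij\in E}w_{ij}$.

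A node $i$ is a *hub* if its degree exceeds $Kd$ or if $D_i>K$. Since $\sum_iD_i\le2n$, there are at most $3n/K$ hubs. Let $U$ be the set of the other nodes, and call the edges with both ends in $U$ *inner edges*. A node of $U$ is *tied* if it is adjacent to a hub, and *free* otherwise. Put $\tau_i=1$ for tied nodes and $\tau_i=0$ for free nodes.

**Lemma 8 (Prices)** *Let $\lambda=1-3/K$. There are numbers $y_i>0$ for $i\in U$, and $z_{ij}=z_{ji}\ge0$ for the inner edges, such that*
$$w_{ij}^2=y_iy_j\,z_{ij}(1+z_{ij})\qquad\text{and}\qquad D_i=\lambda+y_i\Big(1+\sum_{j\in U:\,ij\in E}z_{ij}\Big).\tag{3}$$

**Proof.** We treat each component of $G[U]$ separately. Let $T$ be its universal covering tree. Let $\tilde L$ be the bounded operator on $\ell^2(T)$ with diagonal entry $D_i$ at the lifts of $i$ and off-diagonal entry $-w_{ij}$ at the lifts of $ij$. We first show $\tilde L\succeq(1-2/K)I$.

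Suppose that $f$ is supported on at most $n/K$ nodes of $T$. Let $F_i$ be the Euclidean norm of $f$ on the lifts of $i$, and put $F_i=0$ outside the component. The lifts of an edge form a matching, so the Cauchy–Schwarz inequality and (1) give
$$f^T\tilde Lf\ \ge\ F^TL_wF\ \ge\ \|F\|^2-\frac1n\Big(\sum_iF_i\Big)^2\ \ge\ (1-1/K)\|f\|^2 .$$
Now let $f$ have arbitrary finite support. Root $T$, fix a residue modulo $K^2$, and cut all edges whose upper end has a depth with this residue. Each remaining piece has at most $(Kd)^{K^2}\le n/K$ nodes. Therefore
$$f^T\tilde Lf\ge(1-1/K)\|f\|^2-2\sum_{ij\text{ cut}}w_{ij}|f_if_j| .$$
Each edge is cut for exactly one residue, and the sum of $2w_{ij}|f_if_j|$ over all edges of $T$ is at most $K\|f\|^2$. Averaging over the residues proves the claim.

Thus $H=\tilde L-\lambda I\succeq I/K$. Let $1/y_i$ be the diagonal entry of $H^{-1}$ at a lift of $i$. For an inner edge $ij$, delete one of its lifts and restrict $H$ to the branch on the side of $j$. Let $\gamma_{ij}>0$ be the diagonal entry of the inverse of this restriction at the root of the branch. These numbers do not depend on the chosen lifts. Schur complements give
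$$y_i=D_i-\lambda-\sum_jw_{ij}^2\gamma_{ij},\qquad 1/\gamma_{ji}=y_i+w_{ij}^2\gamma_{ij}.$$
The second equation implies $y_i\gamma_{ji}=1-w_{ij}^2\gamma_{ij}\gamma_{ji}=y_j\gamma_{ij}$. So $z_{ij}=w_{ij}^2\gamma_{ij}/y_i=w_{ij}^2\gamma_{ji}/y_j$ is symmetric, and $1+z_{ij}=1/(y_i\gamma_{ji})$. Both identities in (3) follow. ■

Next we label each $i\in U$ with a number $A_i\in[\frac12,\frac{11}8]$ and a *height* $m_i\in\mathbb R$. In terms of (2), one may picture node $i$ at height $m_i$ along a fixed axis and at squared distance $A_i$ from it. All hubs lie on the axis at a common height $\delta$. Given a parameter $\beta>0$, put
$$u_i=\max\{0,\ A_i-2\beta/y_i\},\qquad\Phi_{ij}=4(A_iA_j-u_iu_j)-\big(A_i+A_j+(m_i-m_j)^2-1\big)^2 .$$

**Definition 9** *The labels are* admissible *for $\beta$ and $\delta$ if $A_i+(m_i-\delta)^2\le1$ for all tied nodes and $\Phi_{ij}\ge0$ for all inner edges.*

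**Observation 10** *If $u_iu_j=0$ and $(\sqrt{A_i}-\sqrt{A_j})^2+(m_i-m_j)^2\le1$, then $\Phi_{ij}\ge0$.*

**Proof.** In this case $0\le A_i+A_j+(m_i-m_j)^2-1\le2\sqrt{A_iA_j}$. ■

**Lemma 11 (The Value of a Labeling)** *Given admissible labels, let $\bar m$ be the mean height on $U$, and put $b_{ij}=\min\{2\beta,\ y_iA_i,\ y_jA_j\}$. If $0\le C\le\frac{11}8$ and*
$$\sum_{i\in U}\Big[A_i(1+y_i)+(m_i-\bar m)^2+2\beta\tau_i\Big]+\sum_{ij\text{ inner}}(2\beta-b_{ij})\ \ge\ C|U|,\tag{4}$$
*then $\omega\ge C-\beta d-9/K$.*

**Proof.** Write $a_i=y_iA_i$. By (3), $A_i(\lambda+y_i)=A_iD_i-a_i\sum_jz_{ij}$. Extend $m$ to the hubs by the value $\delta$. Then (1) implies $\sum_{i\in U}(m_i-\bar m)^2\le m^TL_wm$. We add these relations and sort the right hand side by edges.

An edge between two hubs contributes nothing. An edge between a hub and $i\in U$ contributes its weight times $A_i+(m_i-\delta)^2\le1$. An inner edge contributes
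$$w_{ij}+w_{ij}X-(a_i+a_j)z_{ij},\qquad\text{where }X=A_i+A_j+(m_i-m_j)^2-1 .$$
For each of the three possible values of $b=b_{ij}$ we have $y_iy_j(A_iA_j-u_iu_j)=b(a_i+a_j-b)$. Hence $\Phi_{ij}\ge0$ and (3) yield
$$w_{ij}X\le2\sqrt{b(1+z_{ij})\cdot(a_i+a_j-b)z_{ij}}\le b+(a_i+a_j)z_{ij}.$$
So the inner edge contributes at most $w_{ij}+b_{ij}$. Altogether,
$$\sum_{i\in U}\big[A_i(1+y_i)+(m_i-\bar m)^2\big]\le\omega n+\sum_{ij\text{ inner}}b_{ij}+\frac3K\sum_{i\in U}A_i .$$
The number of inner edges plus the number of tied nodes is at most $dn/2$. So the left hand side of (4) is at most $(\omega+\beta d+\frac{33}{8K})n$. The right hand side is at least $(C-\frac{33}{8K})n$. ■

From now on the prices are fixed, and it remains to choose labels.

## 4 The proof of the Weighted Alon–Boppana Theorem 3

We use a family of labelings indexed by the tangents of $V$. For $0<t<1$ put
$$\beta=\frac{t^3(1+t)}{2(1-t)^3},\qquad c=\frac{(1+t^2)^2}{2(1-t)^3}.$$
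At $x=1+t^{-2}$ we have $V(x)=\frac{1+t^2}{2(1-t)^2}=c-\beta x$ and $V'(x)=-\beta$. Since $\beta$ increases with $t$, the function $V$ is convex on $(2,\infty)$, and
$$V(x)\ge c-\beta x\qquad\text{for all }x>2.\tag{5}$$
In the remainder of this section $0<t\le\frac14$, so $\beta\le\frac5{216}$ and $c\le\frac{289}{216}<1.34$. Define $s\ge0$ and the hub height $\delta>0$ by
$$s^2=\frac{17}{18}+17\beta-c=\frac{(1-4t)^2(8+13t+9t^2)}{18(1-t)^3},\qquad\delta^2=s^2+\frac1{18}.\tag{6}$$
Thus $1-\delta^2=c-17\beta$. Put $\delta_0=1/\sqrt{18}$.

**Observation 12** *We have $\delta_0\le\delta\le1/\sqrt2$ and $2(\delta-s)\ge19\beta$.*

**Proof.** Let $q=3t/(1-t)\in(0,1]$. Then
$$s^2=\frac{(1-q)^2(8+7q+3qt)}{18}\le\frac{(1-q)^2(8+7.75q)}{18}\le\frac49,$$
which gives the first claim. Since $8+7.75q\le18(0.7+0.24q)^2$ for all $q$, we also get $s\le(1-q)(0.7+0.24q)$.

Furthermore, $\frac{19}2\beta=\frac{19}{108}q^3(1+t)\le\eta$ for $\eta=0.22q^3$. The inequality $s+\eta\le\delta$ is equivalent to $s\le\frac1{36\eta}-\frac\eta2$. So it suffices to show that
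$$\psi(q)=0.126\,q^{-3}-0.11\,q^3-(1-q)(0.7+0.24q)$$
is nonnegative on $(0,1]$. The function $\psi$ is convex there, with $\psi(0.88)>0.0005$ and $-0.004<\psi'(0.88)<0$. Its tangent at $0.88$ is therefore positive on $(0,1]$. ■

We now define the labels. Put $A_i^0=\max\{\frac12,\ c/(1+y_i)\}$.

- A free node gets $m_i=0$ and $A_i=A_i^0$.
- A tied node with $y_i(1-\delta^2)\ge15\beta$ gets $m_i=0$ and $A_i=\min\{A_i^0,\ 1-\delta^2\}$.
- Every other tied node is *raised*. It gets the height $m_i\in(0,\frac{15}{19})$ and the number $A_i$ determined by
$$A_i=1-(m_i-\delta)^2,\qquad y_iA_i=\beta(15-19m_i).\tag{7}$$

For $0\le m\le\frac{15}{19}$ we have $1-(m-\delta)^2\ge\frac12$ and $2(m-\delta)(15-19m)<6$. Hence $(15-19m)/(1-(m-\delta)^2)$ decreases strictly to zero on this interval. So (7) has a unique solution, and every height is a continuous function of $t$. All $A_i$ lie in $[\frac12,1.34]$, and the condition on tied nodes in Definition 9 holds.

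We check the inner edges first at height zero. Put
$$\Phi_0\big((A,u),(A',u')\big)=4(AA'-uu')-(A+A'-1)^2,\qquad\varphi(A)=A\Big(1-\frac{2\beta}{c-A}\Big),$$
$$\mathcal F=\{(A,u):\tfrac12\le A\le c-2\beta,\ 0\le u\le\varphi(A)\}\ \cup\ \{(\tfrac12,u):0\le u\le\tfrac12\}.$$
If node $i$ is not raised and $u_i>0$, then $(A_i,u_i)\in\mathcal F$. Indeed, $A_i>\frac12$ implies $y_i\le(c-A_i)/A_i$.

**Observation 13 (Height Zero)** *Every $(A,u)\in\mathcal F$ satisfies $u^2\le A-\frac14$ and $u\le0.9$. Moreover, $\Phi_0\ge0$ on $\mathcal F\times\mathcal F$.*

**Proof.** For the first claim we may assume $u=\varphi(A)>0$. Then $x=(c-A)/\beta>2$ and $u=A(1-2/x)$. By (5), $A\le V(x)$, that is, $0\le2A-1\le4A\sqrt{x-1}/x$. Squaring gives $(2A-1)^2\le4(A^2-u^2)$, which is $u^2\le A-\frac14$.

If $A\le\frac{17}{18}$, this yields $u\le\frac56$. Otherwise $c\le\frac{17}{18}+17\beta$ and $\beta\le\frac5{216}$ imply $x\le p/5$ for $p=289-216A$. Hence
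$$u\le\frac{(289-p)(1-10/p)}{216}\le\frac{299-2\sqrt{2890}}{216}<0.9 .$$

The function $\Phi_0$ is nonincreasing in $u$ and $u'$. So it suffices to consider the point $(\frac12,\frac12)$ and the graph of $\varphi$. Pairing $(\frac12,\frac12)$ with $(A,u)\in\mathcal F$ gives $\Phi_0=2(A-u)-(A-\frac12)^2$. This is nonnegative if $u\le\frac12$. For $\frac12<u\le0.9$ it is concave in $A\in[u^2+\frac14,\,1.34]$. Its value at the left end is $(u-\frac12)^2\big(2-(u+\frac12)^2\big)\ge0$, and its value at the right end is positive.

For two points on the graph of $\varphi$,
$$(c-A)(c-A')\,\Phi_0=8\beta AA'(2c-A-A'-2\beta)-(A+A'-1)^2(c-A)(c-A').$$
For a fixed sum $A+A'$ the right hand side is affine in the product $AA'$. It is therefore enough to check the pairs in $[\frac12,c-2\beta]^2$ with extreme product. If $A=A'$, then $\Phi_0=4A-1-4u^2\ge0$. The case $A'=\frac12$ is covered above. If $A'=c-2\beta$, then $u'=0$ and $\Phi_0=2(A+A')-1-(A-A')^2>0$. ■

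Edges at raised nodes can be reduced to height zero.

**Observation 14 (Raising)** *For all $i,j\in U$,*
$$\Phi_{ij}\ge\Phi_0\big((A_i-m_i^2,u_i),(A_j-m_j^2,u_j)\big).$$

**Proof.** By direct expansion, the difference of the two sides is
$$4(1-A_i)m_i^2+4(1-A_j)m_j^2+4m_im_j\big(A_i+A_j-1+(m_i-m_j)^2\big).$$
Heights are nonnegative, $A_i,A_j\ge\frac12$, and nodes of positive height have $A_i\le1$. ■

The points that arise in this way from raised nodes with $u_i>0$ will lie in the quadrilateral
$$\mathcal Q=\{(A,u):A\le1,\ 0\le u\le\min\{2A-\tfrac12,\ 0.14+0.72A\}\}.$$
Its corners are $(\frac14,0)$, $(1,0)$, $(\frac12,\frac12)$ and $(1,0.86)$.

**Observation 15** *$\Phi_0\ge0$ on $\mathcal Q\times(\mathcal Q\cup\mathcal F)$.*

**Proof.** The function $\Phi_0$ is concave in each of its two points. So we only need to pair each corner with a point $(A,u)$ that is a corner or lies in $\mathcal F$.

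The first two corners give $(A-\frac14)(\frac94-A)\ge0$ and $A(4-A)\ge0$. The third corner lies in $\mathcal F$, so Observation 13 covers its pairings with $\mathcal F$. The last corner gives $A(4-A)-3.44u$. This is positive at the corner itself and at the points of $\mathcal F$ with $u\le\frac12$. For the other points of $\mathcal F$ we have $\frac12<u\le0.9$ and $A\ge u^2+\frac14$, so the value is at least
$$\tfrac{15}{16}+3.5u^2-u^4-3.44u=(u-0.65)^2(2.2325-1.3u-u^2)+(0.0115u-0.00573125).$$
Both summands are nonnegative. ■

**Observation 16** *If $i$ is raised and $u_i>0$, then $(A_i-m_i^2,\,u_i)\in\mathcal Q$.*

**Proof.** Drop the index and put $h=2/(15-19m)$. By (7), $u=A(1-h)$, so $m<\frac{13}{19}$. Three tangents of the convex function $h$ give
$$h\ge\frac2{15}+\frac m6,\qquad h\ge\frac{19m-3}{18},\qquad h\ge\frac{38m}9-2.\tag{8}$$
If $m\ge0.4$, then $|m-\delta|\le\frac{13}{19}-\delta_0<0.449$, and hence $A\ge0.798$.

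The inequality $u\le0.14+0.72(A-m^2)$ is equivalent to
$$A(0.28-h)+0.72m^2\le0.14.\tag{9}$$
We distinguish three cases.

If $m\le\frac18$, then $A\le1-(\delta_0-m)^2\le\frac{17}{18}+\frac m2$. By (8), the left hand side of (9) is at most
$$\Big(\frac{17}{18}+\frac m2\Big)\Big(\frac{11}{75}-\frac m6\Big)+0.72m^2\le0.139-0.08m+0.64m^2\le0.139 .$$

If $m>\frac18$ and $h\le0.28$, then $m<\frac12$. Since $A\le1$, it suffices to show $h\ge0.14+0.72m^2$. This follows from
$$2-(15-19m)(0.14+0.72m^2)=13.68\,m\,(m-\tfrac13)^2+(-1.68m^2+1.14m-0.1),$$
because the last bracket is concave and positive at $\frac18$ and $\frac12$.

If $h>0.28$, then $0.4<m<0.7$ and $A\ge\frac34$. By (8), the left hand side of (9) is at most $0.335-\frac{19}{24}m+0.72m^2$. This convex function is less than $0.134$ at $0.4$ and at $0.7$.

It remains to show $u\le2(A-m^2)-\frac12$. The concave function $A-m^2=1-(m-\delta)^2-m^2$ of $(m,\delta)$ is at least $\frac12$ at the corners of $[0,0.6]\times[\delta_0,1/\sqrt2]$. So for $m\le0.6$ the claim follows from the inequality just proved. For $0.6<m<0.7$ we need $A(1+h)\ge2m^2+\frac12$. By (8), it suffices that
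$$0.798\,\big(\tfrac{38}9m-1\big)-2m^2-\tfrac12\ge0 .$$
The left hand side is concave and positive at $0.6$ and $0.7$. ■

**Proof of Theorem 3.** The labels are admissible for every $t\in(0,\frac14]$. Indeed, if $u_iu_j>0$, this follows from Observations 13–16. If $u_iu_j=0$, it follows from Observation 10, since $(\sqrt{1.34}-\sqrt{0.5})^2+(\frac{15}{19})^2<1$.

Suppose $\bar m\le s$. We claim that every $i\in U$ satisfies
$$A_i(1+y_i)+(m_i-\bar m)^2+2\beta\tau_i\ \ge\ c+\bar m^2.\tag{10}$$
For a node that is not raised, this holds because either $A_i=A_i^0$, or the node is tied and $A_i(1+y_i)\ge1-\delta^2+15\beta=c-2\beta$. For a raised node, (7) shows that the left hand side equals
$$c+\bar m^2+\big(2(\delta-\bar m)-19\beta\big)m_i,$$
and Observation 12 applies. So (4) holds for every $C\le c+\bar m^2$.

It remains to choose $t$. Let $t_0=(d-1)^{-1/2}\le\frac14$. If $\bar m\le s$ at $t_0$, then Lemma 11 with $C=c$ gives $\omega\ge c-\beta d-9/K=V(d)-9/K$.

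Otherwise, let $t$ decrease. For small $t$ no node is raised, because $\beta\to0$ and $y_i(1-\delta^2)\ge y_i/2>0$. There we have $\bar m=0<s$. By continuity, $\bar m=s$ at some $t<t_0$. At this $t$ we apply Lemma 11 with $C=c+s^2=V(17)+17\beta(t)\le\frac{289}{216}$ and obtain
$$\omega+9/K\ \ge\ V(17)-\beta(t)(d-17)\ \ge\ V(17)-\beta(t_0)(d-17)\ \ge\ V(d).$$
The last step is (5) for $t_0$ and $x=17$. ■

## 5 The proof of the Star Theorem 4

Now $d=6$, $\delta=1/\sqrt2$, and the parameter is $\beta\in(0,\frac1{16}]$. We write heights as $m_i=\mu_i/\sqrt2$ and put
$$R(\mu)=1-\tfrac12(\mu-1)^2 .$$
On $[0,\frac32]$ we have $\frac12\le R\le1$, and $(12-8\mu)/R(\mu)$ decreases strictly from $24$ to $0$.

For a tied node with $y_i<24\beta$, let $\nu_i\in(0,\frac32)$ solve $y_iR(\nu_i)=\beta(12-8\nu_i)$. For all other nodes of $U$ let $\nu_i=0$. We lower those nodes that would lie too far above a neighbor by setting
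$$\mu_i=\min\Big\{\nu_i,\ \max\big\{\tfrac54,\ \min_{j\in U:\,ij\in E}\nu_j\big\}\Big\},$$
where an empty minimum is $\infty$. Each $\mu_i$ is continuous in $\beta$ and vanishes for small $\beta$. Finally, put
$$A_i=R(\mu_i)\ \text{ for tied nodes},\qquad A_i=\max\Big\{\frac12,\ \frac{1/2+14\beta}{1+y_i}\Big\}\ \text{ for free nodes}.$$
Then $A_i\in[\frac12,\frac{11}8]$, and tied nodes satisfy $A_i+(m_i-\delta)^2=1$.

**Observation 17**

*(i) A tied node with $\mu_i\ge\frac54$ has $u_i=0$.*

*(ii) A tied node with $\mu_i\le\frac54$ has $2u_i\le1+2\mu_i-2\mu_i^2$. If also $\mu_i>0$, then $u_i\le\frac56A_i$.*

*(iii) A free node with $A_i=\frac12+\xi_i$ has $2u_i\le1+\xi_i$.*

**Proof.** A tied node with $\mu=\mu_i>0$ satisfies $y_iA_i\le\beta(12-8\mu)$, because $\mu\le\nu_i$. Hence
$$A_i-2\beta/y_i\le A_i-\frac{A_i}{6-4\mu}.$$
This gives (i) and the second part of (ii). The first part of (ii) says $u_i\le A_i-\mu^2/2$. It is trivial for $\mu=0$ and otherwise follows from
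$$2R(\mu)-\mu^2(6-4\mu)=(\mu-1)^2(4\mu+1)\ge0 .$$
In (iii) we may assume $\xi=\xi_i>0$. Then $2\beta/y_i=\beta(1+2\xi)/(14\beta-\xi)$. This is at least $\xi/2$, since $\xi^2-10\beta\xi+2\beta\ge0$ for $\beta\le\frac2{25}$. ■

**Observation 18** *The labels are admissible.*

**Proof.** Let $ij$ be an inner edge. If $\mu_i>\frac54$, then $\nu_j>\frac54$, so both nodes are tied and $\mu_i,\mu_j\in[\frac54,\frac32]$. Then $u_i=0$ and $A_i,A_j\in[\frac78,1]$, so Observation 10 applies. We may therefore assume $\mu_i,\mu_j\le\frac54$, and we insert the bounds of Observation 17. Note that $0\le\xi_i\le\frac78$ for free nodes.

If both nodes are free, then
$$\Phi_{ij}\ge(1+2\xi_i)(1+2\xi_j)-(1+\xi_i)(1+\xi_j)-(\xi_i+\xi_j)^2=\xi_i(1-\xi_i)+\xi_j(1-\xi_j)+\xi_i\xi_j\ge0 .$$

If $i$ is tied and $j$ is free, then with $\mu=\mu_i$ and $\xi=\xi_j$,
$$\Phi_{ij}\ge(1+2\mu-\mu^2)(1+2\xi)-(1+2\mu-2\mu^2)(1+\xi)-(\mu+\xi)^2=\xi(1-\xi)\ge0 .$$

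If both nodes are tied, then $A_i+A_j+(m_i-m_j)^2-1=\mu_i+\mu_j-\mu_i\mu_j$, and expansion gives
$$\Phi_{ij}\ge2\mu_i\mu_j\big(1-2(1-\mu_i)(1-\mu_j)\big).$$
This is nonnegative unless both $\mu_i$ and $\mu_j$ lie in $(0,\frac12)$. In that case assume $\mu_j\le\mu_i$. Then $4(A_iA_j-u_iu_j)\ge\frac{11}9A_iA_j\ge A_j^2$, while
$$0\le\mu_i+\mu_j-\mu_i\mu_j\le\tfrac12(1+\mu_j)\le A_j .$$
So again $\Phi_{ij}\ge0$. ■

**Proof of Theorem 4.** By construction, every node with $\mu_i=\nu_i$ satisfies
$$A_i(1+y_i)+(m_i-\delta)^2+2\beta\tau_i\ \ge\ 1+\beta(14-8\mu_i).\tag{11}$$
Suppose $\mu_i<\nu_i$. Then $i$ is tied and $\mu_i\ge\frac54$, so (11) fails by at most $2\beta-y_iA_i$. Moreover, $i$ has an inner edge $ij$ with $\nu_j<\nu_i$. The term $2\beta-b_{ij}\ge2\beta-y_iA_i$ of this edge in (4) covers the deficit. No edge is used twice, since it is used only by its end with the larger $\nu$.

Let $\bar\mu$ be the mean of the $\mu_i$. We have $\sum_U(m_i-\bar m)^2=\sum_U(m_i-\delta)^2-\frac12(1-\bar\mu)^2|U|$. Summing (11) therefore shows that the left hand side of (4) is at least
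$$\Big(1+6\beta+(1-\bar\mu)\big(8\beta-\tfrac12(1-\bar\mu)\big)\Big)|U| .$$
If $\bar\mu\le1$ at $\beta=\frac1{16}$, this is at least $(1+6\beta)|U|$. Otherwise continuity yields a $\beta<\frac1{16}$ with $\bar\mu=1$, and the same bound holds there. Lemma 11 with $C=1+6\beta$ gives $\omega\ge1-9/K$. ■

## 6 The proof of the Threshold Theorem 5

The constructions reverse Lemma 8. A *template* is a multigraph on a finite node set $P$, with loops allowed, together with edge weights $w_e>0$ and hub weights $\alpha_i\ge0$ that are not all zero. Let $D_i$ be $\alpha_i$ plus the weights of the edges at $i$. In sums over the edges at a node, loops count twice. A template is *feasible* if it has the following two properties.

**(T1)** There are $y_i>0$ and $z_e\ge0$ with $w_e^2\le y_iy_jz_e(1+z_e)$ for all edges $e=ij$, and $D_i\ge1+y_i\big(1+\sum_{e\ni i}z_e\big)$ for all $i\in P$.

**(T2)** For all $x\in\mathbb R^P$ and $x_0\in\mathbb R$,
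$$\mathcal E(x,x_0):=\sum_{i\in P}\alpha_i(x_i-x_0)^2+\sum_{e=ij}w_e(x_i-x_j)^2\ \ge\ \sum_{i\in P}(x_i-\bar x)^2 .$$

The *size* of a template is the number of its edges plus the number of positive $\alpha_i$. Its *weight* is $W=\sum_i\alpha_i+\sum_ew_e$.

We use the following theorem of Bordenave and Collins [2]. Let $a_0,\dots,a_k$ be complex $p\times p$ matrices with $a_0$ Hermitian, and let $S_1,\dots,S_k$ be independent uniformly random $M\times M$ permutation matrices. Restrict
$$a_0\otimes I+\sum_{e=1}^k(a_e\otimes S_e+a_e^*\otimes S_e^*)$$
to $\mathbb C^p\otimes\mathbf 1^\perp$. Define the *limit operator* by replacing the $S_e$ with the left translations by the generators of the free group of rank $k$, acting on its $\ell^2$ space. Then for every $\varepsilon>0$, with probability tending to one as $M\to\infty$, the spectrum of the restriction lies within $\varepsilon$ of the spectrum of the limit operator.

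**Lemma 19** *If a feasible template has weight $W$ and size at most $d|P|/2$, then $\Lambda(d)\ge d|P|/(2W)$.*

**Proof.** Replace each node by a fiber of $M$ copies. Replace each edge $e=ij$ by the $M$ edges of weight $w_e$ that a random permutation defines between the fibers of $i$ and $j$. Add one hub, and join it with weight $\alpha_i$ to every copy of each $i$ with $\alpha_i>0$. Deleting loops and merging parallel edges does not change the Laplacian $L$. We obtain a simple graph with $n=M|P|+1$ nodes, at most $dn/2$ edges and total weight at most $MW$.

The vectors that are constant on each fiber form an $L$-invariant subspace containing the constants. Let such a vector have value $x_i$ on the fiber of $i$ and $x_0$ at the hub. Its quadratic form is $M\mathcal E(x,x_0)$. By (T2) and since some $\alpha_i$ is positive, $(x_0-\bar x)^2\le C_0\,\mathcal E(x,x_0)$ for a constant $C_0$ that depends only on the template. So the sum of the squared deviations of the vector from its mean is at most $(M+C_0)\,\mathcal E(x,x_0)$.

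The orthogonal complement consists of the vectors that vanish at the hub and sum to zero on each fiber. There the cited theorem applies. The limit operator acts on a forest covering the template, with diagonal entries $D_i$ and off-diagonal entries $-w_e$. Root each tree. For an edge $e$ from a parent $i$ to a child $j$, (T1) gives
$$2w_e|f_if_j|\le y_iz_e|f_i|^2+y_j(1+z_e)|f_j|^2 .$$
Every node has at most one parent. Summing and using (T1) again, we see that the limit operator is at least the identity.

Hence the permutations can be chosen so that $\lambda_2(L)\ge1-o(1)$. The resulting graphs are connected and, by (1), have spread at most $W/|P|+o(1)$. ■

All our templates have the same shape. There is one *core* node with $l$ loops of weight $v$ and hub weight zero. There are $r$ *satellites*, each of hub weight $\alpha$. Put $p=r+1$. Satellite $a$ is joined to the core by $k_a$ parallel edges of weight $1/(k_ap)$.

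**Observation 20** *For templates of this shape, (T1) implies (T2).*

**Proof.** Let $x_c$ be the value at the core. Write the values at the satellites as $x_s+f_a$ with $\sum_af_a=0$. The right hand side of (T2) is $\|f\|^2+\frac rp(x_s-x_c)^2$. The left hand side is at least $(\alpha+\frac1p)\|f\|^2+\frac rp(x_s-x_c)^2$. By (T1), $\alpha+\frac1p=D_a\ge1$. ■

**Proof of Theorem 5.** Write $y$ for the price of the satellites, $Y$ for the price of the core, and $z_0$ for the value of $z_e$ on the loops.

*Degrees above six.* Given $d>6$, fix a rational $\theta\in(0,1)$ with $6+2\theta<d$. Let a fraction $\theta$ of the satellites have $k_a=3$, and let the others have $k_a=2$. The mean of $1/k_a$ is $\kappa=\frac12-\frac\theta6$. For $0<\varepsilon<1$ and $p\ge\varepsilon^{-2}$ put
$$\alpha=1-\frac1{2p},\quad y=\frac{1-\varepsilon}{2p},\quad Y=\varepsilon,\quad v=z_0=\varepsilon^2,\quad l=\Big\lceil\frac{\varepsilon+\kappa/(1-\varepsilon)}{\varepsilon^2(1-\varepsilon)}\Big\rceil .$$
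On the edges that are not loops put $z_e=w_e^2/(yY)$. The edge conditions in (T1) are immediate. At a satellite,
$$y\Big(1+\sum_{e\ni a}z_e\Big)=\frac{1-\varepsilon}{2p}+\frac1{k_ap^2\varepsilon}\le\frac1{2p}=D_a-1 .$$
At the core, the choice of $l$ gives
$$Y\Big(1+\sum_{e\ni c}z_e\Big)\le\varepsilon+\frac{2\kappa}{1-\varepsilon}+2l\varepsilon^3\le2l\varepsilon^2-\varepsilon\le2lv-\frac1p=D_c-1 .$$
So the template is feasible. Its weight is $W=r(1+\frac1{2p})+lv\le r+\frac12+lv$.

As $\varepsilon\to0$ we have $lv\to\kappa<\frac12$. Fix $\varepsilon$ with $lv<\frac12$, so that $W<p$. The size is $(3+\theta)r+l$, and $l$ does not depend on $r$. Thus the size is at most $dp/2$ for all large $r$ with $\theta r$ integral. Lemma 19 yields $\Lambda(d)>d/2$.

*Degrees fifteen and sixteen.* Take $l=8$ and $k_a=k$ for all satellites, and let $z_e=z$ on all edges that are not loops. Then (T1) reads
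$$\frac1{(kp)^2}\le yYz(1+z),\qquad v^2\le Y^2z_0(1+z_0),$$
$$\alpha+\frac1p\ge1+y(1+kz),\qquad\frac rp+16v\ge1+Y(1+rkz+16z_0).$$
Substitution shows that both rows of the following table satisfy these four inequalities.

| $d$ | $r$ | $k$ | $\alpha$ | $v$ | $y$ | $Y$ | $z$ | $z_0$ |
|---|---|---|---|---|---|---|---|---|
| 15 | 1 | 6 | 0.7672 | 0.0892 | 0.167 | 0.38 | 0.1 | 0.0524 |
| 16 | 2 | 7 | 0.8249 | 0.07387 | 0.11142 | 0.32 | 0.06 | 0.05072 |

The sizes $r(k+1)+8$ are $15$ and $24$, which is $dp/2$ in both cases. The weights $r\alpha+r/p+8v$ are $1.9808$ and less than $2.90743$. Lemma 19 gives
$$\Lambda(15)\ge\frac{15}{1.9808}>7.57,\qquad\Lambda(16)\ge\frac{24}{2.90743}>8.2547 .$$
On the other hand, $15-2\sqrt{14}<7.52$ and $16-2\sqrt{15}<8.2541$. ■
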